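\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\X}[1]{\boldsymbol{X_{#1}}}
\newcommand{\Z}[1]{\boldsymbol{Z_{#1}}}
\newcommand{\tx}{\tilde x}

\title{The optimal speed--variance trade-off for antithetic integral control\\ of stable minimum-phase reaction networks at large copy numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Briat, Gupta and Khammash found, by moment closure and simulation, that negative feedback can reduce the variance of a species under antithetic integral control, often at the price of slower settling. We determine this trade-off over all feedback laws at large copy numbers, without moment closure. The network is mass-action, at most bimolecular, stable and minimum-phase. It is actuated through the production of a species $n-1\ge1$ steps upstream of the controlled one, and its mean abundances and mean input are at most proportional to the set-point $m$. Let $\theta$ be the sensing rate, and measure the settling time by the integrated error of the mean. The least stationary variance compatible with a settling time $\tau$, bounded away from zero, is then of order
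\[
\frac{m}{\theta\tau}+m^{(2n-2)/(2n-1)} .
\]
The first term has the sharp constant one whenever it dominates. The second is a floor that no controller acting on the same input can beat, even with perfect and instantaneous information. It is $m^{2/3}$ for gene expression and $m^{4/5}$ with protein maturation or dimerization. Both terms are attained by a low-gain antithetic controller, saturating in the bimolecular case, whose actuation rate is modulated on finitely many states. This modulation reads the full state and is tuned to the nominal network, but it leaves the robustness of perfect adaptation unchanged.

\section*{Author summary}

A cell can hold the average level of a protein at a prescribed value by integral feedback, and further feedback can reduce the fluctuations around that average. We ask how far this can go when the controller acts upstream, for example on transcription. There are two obstacles. The integrator counts molecules with random errors, and a fast loop passes these errors on to the protein. Also, a controller can stop transcription but cannot recall the transcripts already made. For a broad class of stable networks at high abundance, we show that these two obstacles determine the best possible variance up to a constant factor.

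\section*{Introduction}

The antithetic integral controller \cite{BGK16} brings the mean of a chosen species to a set-point whenever the closed loop is ergodic with finite moments. Individual cells still fluctuate around this mean. Briat, Gupta and Khammash \cite{BGK17} therefore added a negative feedback from the controlled species. Their moment closure predicts that, for gene expression, strong feedback lowers the variance to a fixed fraction of the mean. With protein maturation the benefit is not monotone in the feedback strength, and ergodicity can be lost. They concluded that variance trades off against settling time, and they treated bimolecular networks by simulation only. This leaves a basic question: which of these limitations belong to the particular feedback laws, and which cannot be removed by any law?

Later work on antithetic control has mostly examined specified architectures. Olsman et al.\ \cite{Olsman} derive trade-offs from linearized models. Kell et al.\ \cite{Kell} quantify the noise penalty of the original motif, and they and Filo et al.\ \cite{Filo22,Filo26} describe variants with lower noise. Tka\v{c}ik et al.\ \cite{Tkacik} bound the relaxation speed by information rates in the linear noise approximation. Two kinds of bound are known for arbitrary feedback. Those of Lestas, Vinnicombe and Paulsson \cite{LVP}, which are the closest to ours, come from limited or delayed signalling. Those conjectured in \cite{Yan} and proved in \cite{Ripsman,Anderson} constrain the variances of several species jointly and exclude direct self-regulation. Neither kind gives the least variance of one species under a perfectly informed upstream controller.

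We find that variance up to a constant factor, at large copy numbers and for each settling time bounded away from zero, for stable minimum-phase networks with unimolecular or bimolecular reactions. One lower bound (Theorem~\ref{th:speed}) is a short consequence of an invariant found in \cite{BGK17}. A second one (Theorem~\ref{th:floor}) is a power law whose exponent depends only on a distance in the reaction graph. We then construct a feedback that meets both bounds and keeps robust perfect adaptation (Theorem~\ref{th:control}). Together these give the speed--variance frontier (Theorem~\ref{th:frontier}), which applies to all three networks studied in \cite{BGK17}. The proofs are in the supplementary information (SI) below.

\subsection*{Reaction networks}

Consider species $\X1,\dots,\X d$ and finitely many mass-action reactions, each with at most two reactant molecules. Reaction $j$ has stoichiometric vector $\zeta_j$ and deterministic rate $a_j(x)$, a monomial in the concentrations. In a system of size $\Omega$ the copy numbers are $X=\Omega x$ and the propensity is $\Omega a_j(x)$, with $x_i^2$ replaced by $x_i(x_i-1/\Omega)$. Put $f(x)=\sum_j\zeta_ja_j(x)$, and let $e_1,\dots,e_d$ be the standard basis.

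The controller produces $\X1$ and regulates $\X\ell$. The set-point is $m=\Omega\bar m$ with $\bar m>0$ fixed. Draw an edge $i\to i'$ when $f_{i'}$ depends on $x_i$. We use three assumptions.

\begin{itemize}
\item[(A1)] \emph{Upstream actuation.} The shortest path from $1$ to $\ell$ has $n-1$ edges, where $2\le n<\infty$. Some first-order reaction consumes $\X\ell$.
\item[(A2)] \emph{Stability.} There are $u^*>0$ and $x^*\in(0,\infty)^d$ with $f(x^*)+u^*e_1=0$ and $x^*_\ell=\bar m$. There are also $c>0$ and a function $W$ on $[0,\infty)^d$ with Lipschitz gradient such that
\[
W(x^*)=0,\qquad W(x)\ge c|x-x^*|^2,\qquad \nabla W(x)\cdot(f(x)+u^*e_1)\le-|x-x^*|^2 .
\]
\item[(A3)] \emph{Minimum phase.} Let $A=Df(x^*)$ and $G(s)=e_\ell^T(sI-A)^{-1}e_1$. Then $e_\ell^TA^{n-1}e_1>0$, and $G(s)\neq0$ for $\operatorname{Re}s\ge0$.
\end{itemize}

Assumption (A2) makes $x^*$ exponentially stable, so $A$ is Hurwitz. For a unimolecular network with such an equilibrium, a Hurwitz $A$ in turn provides a quadratic $W$. Throughout,
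\[
\alpha=\frac{2n-2}{2n-1}.
\]

\subsection*{Antithetic integral control with arbitrary feedback}

A \emph{controlled process} is a stationary process $(X,U)$, adapted to some filtration, in which $X$ changes only through the network reactions, with their propensities, and through $\emptyset\to\X1$, with intensity $U(t)\ge0$. The input may depend on the entire past and on further species. Given a constant $B$, we call the process \emph{admissible} if
\begin{equation}\label{eq:adm}
\E X_\ell=m,\qquad \E|X|+\E U\le B\Omega .
\end{equation}
For a unimolecular network satisfying (A1) and (A2), and $B\ge|x^*|+u^*$, the second condition only asks that the means be finite. Indeed, $A$ is then Metzler and Hurwitz, so $G(0)>0$, and the mean equations force $\E X=\Omega x^*$ and $\E U=\Omega u^*$.

The antithetic controller consists of the reactions
\begin{equation}\label{eq:AIC}
\emptyset\xrightarrow{\ \mu\ }\Z1,\qquad
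\emptyset\xrightarrow{\ \theta X_\ell\ }\Z2,\qquad
\Z1+\Z2\xrightarrow{\ \eta Z_1Z_2\ }\emptyset,\qquad
\emptyset\xrightarrow{\ U\ }\X1 ,
\end{equation}
where the labels are propensities. The constants $\theta,\eta>0$ do not depend on $\Omega$, and $\mu=\theta m$. Write $Z=Z_1-Z_2$. The actuation is $U=kZ_1$ in \cite{BGK16} and $U=kZ_1+F(X_\ell)$ in \cite{BGK17}. We allow $U$ to be any function of the state, and we allow further species and reactions that change neither $X$ nor $Z$. The resulting Markov chain, on a closed communicating class, is an \emph{antithetic loop} if it is ergodic and its stationary law $\pi$ satisfies $\E_\pi[X_\ell^2+Z^2]<\infty$.

\subsection*{Settling time}

Let $\cE_t(s)=\E_s[X_\ell(t)]-m$ be the error of the mean trajectory started from the state $s$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. We define
\begin{equation}\label{eq:tau}
\tau_{\rm set}=\Big\|\int_0^\infty\cE_t\,dt\Big\|\Big/\|\cE_0\| .
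\end{equation}
This is the integrated error of the mean divided by its initial error, both in root mean square over the states of a cell population. If $\cE_t=e^{-t/\tau}\cE_0$, then $\tau_{\rm set}=\tau$. Any bound $\|\cE_t\|\le\rho(t)\|\cE_0\|$ gives $\tau_{\rm set}\le\int_0^\infty\rho$. Unlike the time needed to enter a tolerance band, $\tau_{\rm set}$ takes account of a long, low tail.

\section*{Results}

\subsection*{An exact trade-off from the invariants of the controller}

\begin{theorem}\label{th:speed}
For every network, every $\Omega$ and every antithetic loop, the mean of $X_\ell$ converges to $m$, the integral in \eqref{eq:tau} converges in $L^2(\pi)$, and
\[
\tau_{\rm set}\,\Var_\pi(X_\ell)\ \ge\ \frac m\theta .
\]
\end{theorem}

The proof combines the invariant $\Cov_\pi(X_\ell,Z)=m$ of \cite{BGK17} with the observation that $(Z-\E_\pi Z)/\theta$ is exactly the future integrated error. The theorem leaves open whether a slow loop can make the variance arbitrarily small. It cannot.

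\subsection*{A floor for the stationary variance of the controlled species}

\begin{theorem}\label{th:floor}
Assume (A1) and fix $B$. There is $c>0$ such that, for all large $\Omega$, every admissible controlled process satisfies
\[
\Var(X_\ell)\ \ge\ c\,\Omega^{\alpha}.
\]
\end{theorem}

This requires neither stability nor an integrator. The exponent comes from comparing two short-time effects. Over a time $h$, the reactions of $\X\ell$ generate noise of size $\sqrt{\Omega h}$. An input of mean $O(\Omega)$ is integrated $n$ times before it reaches $\X\ell$, so it can correct only $O(\Omega h^n)$. The noise wins until $h$ is of order $\Omega^{-1/(2n-1)}$, and by then its variance is of order $\Omega^\alpha$.

\subsection*{A feedback that attains both bounds}

A \emph{baseline of gain $k$} is an actuation $U=\Omega\varphi(Z_1/\Omega)$, where $\varphi:[0,\infty)\to[0,\infty)$ is strictly increasing and $k$-Lipschitz, and $\varphi(z^*)=u^*$ for some $z^*>0$. If the network has bimolecular reactions, we also require $|\varphi-u^*|\le k$. For unimolecular networks, the original law $U=kZ_1$ is a baseline. For any network and $k\le2u^*$, so is the leaky saturating activation $\varphi(s)=u^*+\frac k2\frac{s-1}{s+1}$.

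\begin{theorem}\label{th:control}
Assume (A1)--(A3). Fix a baseline of sufficiently small gain, $\delta\in(0,1)$ and $\Lambda>0$. There is a constant $C$ such that, for all large $\Omega$ and all $\lambda\in[0,\Lambda]$, there is a function $\Phi$ with values in $[1-\delta,1+\delta]$, equal to $1$ outside a finite set of states, for which the actuation
\begin{equation}\label{eq:law}
U=\Omega\,\varphi(Z_1/\Omega)\,\Phi(X,Z_1,Z_2)
\end{equation}
has the following properties.
\begin{itemize}
\item[(i)] It gives an antithetic loop with $\E_\pi|X|+\E_\pi U\le C\Omega$ and
\[
\Var_\pi(X_\ell-\lambda Z)\le C\,\Omega^\alpha .
\]
\item[(ii)] Replace the network by any other network on the same species, and keep the controller. Then \eqref{eq:law} gives an antithetic loop, and hence perfect adaptation, if and only if the baseline does.
\end{itemize}
\end{theorem}

The function $\Phi$ is constructed in the SI. It applies a linear feedback to $X_\ell-\lambda Z$, with a small cubic correction, and to the first $n-1$ predicted time derivatives of this quantity. The time scale of the feedback is of order $\Omega^{-1/(2n-1)}$ for small errors and lengthens for larger ones, so the input never saturates. A state-dependent time scale is the idea of Korobov's controllability function \cite{Korobov}; see also \cite{Polyakov}. We also use the normal form of nonlinear control theory \cite{Isidori} and switching according to the smaller of two Lyapunov functions \cite{Malmborg}. The work lies in obtaining estimates for the jump process that are uniform in $\Omega$ and in the speed of the integrator.

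\subsection*{The speed--variance frontier}

Let $\mathcal V_\Omega(\tau)$ be the infimum of $\Var_\pi(X_\ell)$ over all admissible antithetic loops with $\tau_{\rm set}\le\tau$. The following is our main result.

\begin{theorem}\label{th:frontier}
Assume (A1)--(A3). Fix $\tau_0>0$ and a sufficiently large $B$ in \eqref{eq:adm}. There are $c,C>0$ such that, for all large $\Omega$ and all $\tau\in[\tau_0,\infty]$,
\begin{equation}\label{eq:frontier}
\max\Big\{\frac m{\theta\tau},\ c\,m^\alpha\Big\}\ \le\ \mathcal V_\Omega(\tau)\ \le\ \Big(\sqrt{\frac m{\theta\tau}}+C\,m^{\alpha/2}\Big)^2 .
\end{equation}
The upper bound is achieved by loops of the form \eqref{eq:law}. If $\tau_0\le\tau=o(m^{1/(2n-1)})$, then $\mathcal V_\Omega(\tau)\sim m/(\theta\tau)$, and these loops satisfy
\[
\sup_{t\ge0}\|\cE_t-e^{-t/\tau}\cE_0\|=o(\|\cE_0\|).
\]
\end{theorem}

There are thus two regimes. For $\tau\ll m^{1/(2n-1)}$, the best Fano factor is asymptotically $1/(\theta\tau)$, whatever the network. The mean trajectories are then asymptotically exponential, so the settling time is not made short by cancellation in \eqref{eq:tau}. For $\tau\gtrsim m^{1/(2n-1)}$, the best variance is of order $m^\alpha$. By Theorem~\ref{th:floor} this is also the best order for controllers that do not adapt at all. Robust perfect adaptation therefore costs at most a constant factor in variance, provided that a settling time of order $m^{1/(2n-1)}$ is accepted.

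\subsection*{Connection to deterministic performance limits}

In linear control theory, zeros in the right half-plane limit the accuracy of regulation even when the input is free \cite{KS}. The same holds here, so the condition on zeros in (A3) cannot be dropped.

\begin{proposition}\label{pr:zero}
Let the network be unimolecular and satisfy (A1) and (A2). Suppose that $G(s_0)=0$ with $\operatorname{Re}s_0>0$. Then there is $c>0$ such that every admissible controlled process has $\Var(X_\ell)\ge c\Omega$. For large $\Omega$, the order $\Omega$ is attained by $U=kZ_1$ with $k$ small.
\end{proposition}

This settles the order of the least variance for all unimolecular networks that satisfy (A1) and (A2) and have no zero on the imaginary axis. For example, let five species decay at unit rate. Let $\X1$ catalyze the production of $\X5=\X\ell$ at unit rate, and also through the catalytic chain $1\to2\to3\to4\to5$, whose rate constants have product $\rho$. Then $G(s)=(s+1)^{-2}(1+\rho(s+1)^{-3})$. The least variance is of order $m^{2/3}$ for $\rho<8$ and of order $m$ for $\rho>8$.

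\subsection*{Example - Gene expression network}

The mRNA $\X1$ decays at rate $\gamma_r$ and is translated at rate $k_p$ into a protein $\X2$, which decays at rate $\gamma_p$. Here $\ell=n=2$ and $G(s)=k_p/((s+\gamma_r)(s+\gamma_p))$. Assumptions (A1)--(A3) hold for all positive rates, so
\[
\mathcal V_\Omega(\tau)\asymp \frac m{\theta\tau}+m^{2/3}.
\]
For comparison, the approximate variance of \cite{BGK17} tends to $m\gamma_p/(\gamma_r+\gamma_p)$ under infinitely strong protein feedback. A feedback that also reads the mRNA does better by a factor of order $m^{1/3}$. For this network the floor has an explicit form at every copy number.

\begin{proposition}\label{pr:gene}
In every admissible controlled process for the gene expression network, the standard deviation $\sigma$ of the protein satisfies $\sigma\ge m$ or
\[
\sigma^2\big(5\gamma_r\sigma+2(\gamma_r+\gamma_p)\big)\ \ge\ \frac{\gamma_p(m-\sigma)^2}{4m}.
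\]
\end{proposition}

As $m\to\infty$, this gives $\sigma^2\ge(1-o(1))\big(\gamma_pm/(20\gamma_r)\big)^{2/3}$. The quantity $\gamma_pm/\gamma_r$ is the number of proteins turned over in one mRNA lifetime.

\subsection*{Example - Gene expression network with protein maturation}

Add the conversion $\X2\to\X3$ at rate $k_p'$ and the decay of $\X3$ at rate $\gamma_p'$, and take $\ell=3$. Then $n=3$ and
\[
G(s)=\frac{k_pk_p'}{(s+\gamma_r)(s+\gamma_p+k_p')(s+\gamma_p')}.
\]
The assumptions again hold for all positive rates, and $\mathcal V_\Omega(\tau)\asymp m/(\theta\tau)+m^{4/5}$. The loss of ergodicity seen in \cite{BGK17} under strong feedback is therefore avoidable. The unavoidable cost of maturation is the larger exponent.

\subsection*{Example - Gene expression network with protein dimerization}

Add instead $2\X2\to\X3$, $\X3\to2\X2$ and $\X3\to\emptyset$, with constants $k_d,\gamma_d,\gamma_d'$, and take $\ell=3$. The equilibrium is
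\[
x_3^*=\bar m,\qquad x_2^*=\sqrt{(\gamma_d+\gamma_d')\bar m/k_d},\qquad x_1^*=(\gamma_px_2^*+2\gamma_d'\bar m)/k_p,\qquad u^*=\gamma_rx_1^* .
\]
Here $n=3$ and $G(s)=2k_pk_dx_2^*/\det(sI-A)$, which gives (A3). To check (A2), put $\tx=x-x^*$ and $\omega=\tx_2+2\tx_3$. With input $u^*$, the rate equations give $\dot{\tx}_1=-\gamma_r\tx_1$ and
\[
\dot\omega=k_p\tx_1-\gamma_d'\omega+(\gamma_d'-\gamma_p)\tx_2,\qquad
\dot{\tx}_2=k_p\tx_1+\gamma_d\omega-\big(\gamma_p+\gamma_d+2k_d(x_2+x_2^*)\big)\tx_2 .
\]
Let $c_2=(\gamma_p+\gamma_d')/\gamma_d$. Apart from the terms containing $\tx_1$, the derivative of $\frac12(\omega^2+c_2\tx_2^2)$ is at most $-\gamma_d'(\omega-\tx_2)^2-\gamma_p\tx_2^2$. Hence a multiple of $c_1\tx_1^2+\omega^2+c_2\tx_2^2$, with $c_1$ large, serves as $W$. For all positive rates, this bimolecular network also has $\mathcal V_\Omega(\tau)\asymp m/(\theta\tau)+m^{4/5}$.

\section*{Discussion}

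The trade-off observed in \cite{BGK17} holds for every feedback law when settling is measured by \eqref{eq:tau}. Under (A1)--(A3) and at large copy numbers, it is the only obstacle until the variance reaches a floor set by the distance from the actuator to the output. The table summarizes the examples.

\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
Network & $n$ & Order of the least variance & Settling time needed to reach it\\
\hline\hline
Gene expression & 2 & $m^{2/3}$ & $m^{1/3}$\\
With maturation & 3 & $m^{4/5}$ & $m^{1/5}$\\
With dimerization & 3 & $m^{4/5}$ & $m^{1/5}$\\
\hline
\end{tabular}
\end{center}

The two terms of the frontier call for different remedies. Faster sensing lowers the first. No amount of sensing lowers the second, in contrast to the signalling limit of \cite{LVP}. Its exponent improves if the controller acts closer to the output.

The lower bounds apply to any implementation in the stated classes, but the attaining controller is idealized. Like the ON/OFF law of \cite{BGK17}, it is not given by elementary reactions. It also reads all species and uses the nominal rates. When these rates change, adaptation is as robust as for the baseline, but we do not claim that the variance stays optimal. It remains open whether a small mass-action circuit that senses only the output can reach the floor. We have also not determined the best constant in front of $m^\alpha$, or treated zeros on the imaginary axis.

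\appendix
\section*{Supplementary information}

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $\Omega$, on the state, or on $\lambda\in[0,\Lambda]$. We write $\cL$ for the generator, $P_t$ for the semigroup, and $\sigma,\sigma_Z$ for the stationary standard deviations of $X_\ell,Z$.

\subsection*{Proof of Theorem \ref{th:speed}}

We have $\cL Z=\mu-\theta X_\ell$ and $\cL Z^2=2Z(\mu-\theta X_\ell)+\mu+\theta X_\ell$. In stationarity, the expected total variation of $Z$ and of $Z^2$ per unit time is at most $\E_\pi[(2|Z|+1)(\mu+\theta X_\ell)]<\infty$. Both expressions therefore have mean zero, which gives
\begin{equation}\label{eq:inv}
\E_\pi X_\ell=m,\qquad \Cov_\pi(X_\ell,Z)=m .
\end{equation}
By ergodicity, $P_tg\to\E_\pi g$ in $L^2(\pi)$ for bounded $g$. As $P_t$ is a contraction, this extends to all $g\in L^2(\pi)$. In particular $\cE_t\to0$ in $L^2(\pi)$, and so at every state. Moreover,
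\[
\theta\int_0^T\cE_t\,dt=Z-P_TZ\ \longrightarrow\ Z-\E_\pi Z .
\]
Thus $\tau_{\rm set}=\sigma_Z/(\theta\sigma)$, and $\theta\tau_{\rm set}\sigma^2=\sigma\sigma_Z\ge m$ by \eqref{eq:inv}. \qed

\subsection*{Proof of Theorem \ref{th:floor}}

Define the polynomials
\begin{equation}\label{eq:y}
y_0=x_\ell-\bar m,\qquad y_{j+1}=\nabla y_j\cdot f\quad(0\le j\le n-2).
\end{equation}
By induction, $y_j$ depends only on those $x_i$ from which $\ell$ is reached in at most $j$ steps. The actuation reaction therefore does not change $y_0,\dots,y_{n-2}$.

Suppose that the theorem fails. Then there are admissible processes with $\sigma^2=o(\Omega^\alpha)$ along a sequence $\Omega\to\infty$. Define $h$ by $\Omega h=\sqrt{(1+\sigma^2)\Omega^\alpha}$, and put $\varepsilon=\sqrt{h/\Omega}$. Then $1+\sigma^2=o(\Omega h)$ and $\Omega h^{2n-1}\to0$, so
\begin{equation}\label{eq:scales}
h\to0,\qquad (1+\sigma)/\Omega=o(\varepsilon),\qquad h^n=o(\varepsilon).
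\end{equation}
The symbols $O_P$ and $o_P$ denote bounds in probability, uniform over $0\le t\le nh$.

\emph{The state moves by $O_P(h)$.} By \eqref{eq:adm}, $\mathbb P(|x(0)|>R)\le B/R$. On $\{|x(0)|\le R\}$, stop the process when $|x(t)-x(0)|$ first exceeds $1$. Until then the network propensities are at most $C_R\Omega$. The expected number of actuation events in $[0,nh]$ is at most $nB\Omega h$. Each jump of $x$ has size at most $C/\Omega$, so on this event the stopped path has expected total variation at most $C_R'h$. Markov's inequality gives $x(t)-x(0)=O_P(h)$. In particular, every polynomial in $x(t)$ is $O_P(1)$.

\emph{The output is a polynomial in time plus a martingale.} For $j\le n-2$, Taylor's formula gives
\[
y_j(x(t))=y_j(x(0))+\int_0^ty_{j+1}(x(s))\,ds+M_j(t)+O_P(h/\Omega),
\]
where $M_j$ is a local martingale with predictable quadratic variation $O_P(h/\Omega)$. By Lenglart's inequality, $M_j=O_P(\varepsilon)$. Also $y_{n-1}(x(t))=y_{n-1}(x(0))+O_P(h)$. Substituting each equation into the previous one gives
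\[
y_0(x(t))=\sum_{j=0}^{n-1}y_j(x(0))\frac{t^j}{j!}+M_0(t)+O_P(h^n+h\varepsilon+\varepsilon^2).
\]
Take the $n$th difference with step $h$, whose coefficients are $c_i=(-1)^{n-i}\binom ni$. It annihilates the polynomial. On the left it has $L^2$ norm at most $2^n\sigma/\Omega$. By \eqref{eq:scales},
\begin{equation}\label{eq:diff}
\sum_{i=0}^nc_iM_0(ih)=o_P(\varepsilon).
\end{equation}

\emph{The martingale is not that small.} Let $D(x)=\sum_j(e_\ell^T\zeta_j)^2a_j(x)$. By (A1), $D(x)\ge\gamma x_\ell$ for some $\gamma>0$. Since $x_\ell(0)\to\bar m$ in probability, $D_0=\max\{D(x(0)),\gamma\bar m/2\}$ equals $D(x(0))$ with probability tending to one. Consider the local martingale
\[
\widehat M(s)=\frac{M_0(sh)}{\varepsilon\sqrt{D_0}},\qquad 0\le s\le n .
\]
Its jumps are at most $C/(\Omega\varepsilon)\to0$. Its predictable quadratic variation is continuous and equals $D_0^{-1}\int_0^sD(x(s'h))\,ds'+o_P(1)$, which tends to $s$ in probability. Under these conditions the martingale central limit theorem \cite[Theorem 7.1.4]{EK} gives convergence in law to a standard Brownian motion. Hence $\sum_ic_i\widehat M(i)$ has a Gaussian limit, which is nondegenerate because the last increment has coefficient $c_n=1$. Since $D_0\ge\gamma\bar m/2$, this contradicts \eqref{eq:diff}. \qed

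\subsection*{Proof of Theorem \ref{th:control}}

We use the Foster--Lyapunov criterion \cite{MT} in the following form. Suppose that $V\ge0$ has finite sublevel sets and that $\cL V\le-g+b\mathbf 1_{\cF}$, where $\cF$ is finite, $g\ge0$ and $\inf_{\cF^c}g>0$. Then the chain is non-explosive and has a closed communicating class. It is ergodic on each such class, with $\E_\pi g\le b$.

Put
\[
\tx=x-x^*,\quad z=Z/\Omega-z^*,\quad p=(\tx,z),\quad N=\min(Z_1,Z_2),\quad \nu=N/\Omega,\quad v=U/\Omega-u^* .
\]
Then $Z_1/\Omega=(z^*+z)^++\nu$. Let $\cB_r$ be the finite set of states with $|p|+\nu\le r$. Define the vector field $F(p)=(f(x)+u^*e_1,\,-\theta\tx_\ell)$, and for a function $g(p)$ write $\dot g=\nabla g\cdot F+v\,\partial_{x_1}g$. The annihilation reaction does not change $p$. Every other reaction changes it by at most $C/\Omega$, so Taylor's formula gives
\begin{equation}\label{eq:taylor}
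|\cL g-\dot g|\le\frac C\Omega\Big((1+|x|)|\nabla g|+(1+|x|^2+|v|)L_g\Big),
\end{equation}
where $L_g$ is a Lipschitz constant for $\nabla g$ along the possible jumps. The variable $N$ increases by one at rate at most $\mu+\theta X_\ell$, and decreases by one at rate $\eta Z_1Z_2\ge\eta N^2$.

By (A1), $e_\ell^TA^je_1=0$ for $j<n-1$. Hence $s^nG(s)\to e_\ell^TA^{n-1}e_1>0$ as $s\to\infty$. Since $G$ has no zero on $[0,\infty)$, we have $G(0)>0$.

\paragraph{Step 1: a Lyapunov function for the baseline.}
This step uses only (A2) and $G(0)>0$. Write $f(x)+u^*e_1=A\tx+f_2(\tx)$, where $|f_2(\tx)|\le C|\tx|^2$, and $f_2=0$ for a unimolecular network. Let $w^T=-e_\ell^TA^{-1}$ and $q=z-\theta w^T\tx$. Then
\[
\dot q=-\theta G(0)v-\theta w^Tf_2(\tx).
\]
Put $\psi(q)=\varphi((z^*+q)^+)-u^*$ and $\Psi(q)=\int_0^q\psi$. The function $\psi$ is nondecreasing and $k$-Lipschitz, and vanishes only at $0$. Hence $\psi^2\le2k\Psi$ and $1+\Psi\ge c|q|$. Under the baseline, $|v-\psi(q)|\le Ck(|\tx|+\nu)$. For $a>0$ define
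\[
H=1+W(x)+a\Psi(q)+\frac\nu{\eta\Omega},\qquad \Gamma=|\tx|^2+\psi(q)^2+\nu^2 .
\]
Recall that $|\nabla W|\le C|\tx|$, and that $|\psi|\le k$ if $f_2\neq0$. With $C$ independent of $a$ and $k$, we get
\[
\dot W+a\psi\dot q-\nu^2\le-|\tx|^2+C|\tx||\psi|-a\theta G(0)\psi^2-\nu^2+C(1+a)k\,\Gamma .
\]
Choose $a$ large and then $k$ small, so that the right side is at most $-\Gamma/2$. The baseline is fixed from now on.

The reactions other than annihilation have total rate at most $C\Omega(1+\Gamma)$. By \eqref{eq:taylor} they contribute at most $-\Gamma/2+\nu^2+C(1+\Gamma)/\Omega$ to $\cL H$. Each changes $H$ by at most $C\sqrt H/\Omega$, because $|\tx|^2+\psi^2\le CH$. They therefore contribute at most $3H^2(-\Gamma/2+\nu^2)+CH^2(1+\Gamma)/\Omega$ to $\cL H^3$. Annihilation lowers $H$ by $1/(\eta\Omega^2)$ at rate at least $\eta\Omega^2\nu^2$, so it contributes at most $-3\nu^2(H-1/(\eta\Omega^2))^2$. For large $\Omega$, therefore,
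\begin{equation}\label{eq:base}
\cL H^3\le H^2(-\Gamma+C/\Omega).
\end{equation}
We have $H^2\ge c(1+|p|^2)$, and $\Gamma$ is bounded away from zero outside $\cB_{r_1}$ for any fixed $r_1>0$. So for large $\Omega$ the baseline satisfies
\begin{equation}\label{eq:far}
\cL H^3\le-c(r_1)\,(1+|p|^2+\nu^2)\qquad\text{outside }\cB_{r_1}.
\end{equation}

\paragraph{Step 2: coordinates near the equilibrium.}
Define polynomials in $p$, all vanishing at $p=0$, by
\[
\xi_1=\tx_\ell-\lambda z-z^3,\qquad \xi_{i+1}=\nabla\xi_i\cdot F\quad(1\le i\le n),
\]
and put $\xi=(\xi_1,\dots,\xi_n)$. The cubic term supplies a restoring force on $z$ that does not vanish as $\lambda\to0$. By induction, for $i\le n$ the difference $\xi_i-y_{i-1}$ is a polynomial in $z,y_0,\dots,y_{i-2}$, with $y_j$ as in \eqref{eq:y}. Thus $\xi_1,\dots,\xi_{n-1}$ do not depend on $x_1$, and
\begin{equation}\label{eq:chain}
\dot\xi_i=\xi_{i+1}\ \ (i<n),\qquad \dot\xi_n=\xi_{n+1}+b(x)v,\qquad \dot z=-\theta(\xi_1+\lambda z+z^3),
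\end{equation}
where $b=\partial_{x_1}y_{n-1}$. Since $y_j=e_\ell^TA^j\tx+O(|\tx|^2)$, we have $b(x^*)>0$. Inverting the triangular relation gives $|y_j|\le C(|\xi|+|z|)$ for $j<n$ and $|p|\le1$.

The normal form of a linear system of relative degree $n$ \cite[Sections 4.1 and 4.3]{Isidori} provides a $(d-n)\times d$ matrix $\Pi$ with $\Pi e_1=0$, whose rows complete $e_\ell^T,\dots,e_\ell^TA^{n-1}$ to a basis. For some matrix $A_0$ and vectors $b_j$ it satisfies
\[
\Pi A=A_0\Pi+\sum_{j<n}b_je_\ell^TA^j,\qquad \det(sI-A)\,G(s)=(e_\ell^TA^{n-1}e_1)\det(sI-A_0).
\]
By (A2) and (A3), $A_0$ is Hurwitz. Put $\chi=\Pi\tx$ and $S=\chi^TP_0\chi$, where $A_0^TP_0+P_0A_0=-I$. If $d=n$, omit $\chi$ and $S$. For small $r\le1$ we have on $\cB_r$
\begin{equation}\label{eq:zero}
|p|\le C(|\xi|+|z|+|\chi|),\qquad \dot S\le-\tfrac12|\chi|^2+C(|\xi|^2+z^2).
\end{equation}
The first bound follows from $|\tx|\le C(\sum_{j<n}|y_j|+|\chi|+|\tx|^2)$. The second then follows from $|\dot\chi-A_0\chi|\le C(|\xi|+|z|+r|\chi|)$.

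\paragraph{Step 3: the local feedback.}
Let $J$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere, and let $\mathbf e=(0,\dots,0,1)^T$. Choose a row $K$ such that $J_K=J+\mathbf eK$ is Hurwitz. Let $P$ solve $J_K^TP+PJ_K=-I$, and let $\beta\ge1$ be its condition number. Set $h=\Omega^{-1/(2n-1)}$. For a constant $\kappa>0$ and a time scale $T>0$, define
\[
\xi^{[T]}_i=\frac{\xi_i}{\kappa T^{\,n+1-i}},\qquad Q_T=\xi^{[T]}\cdot P\xi^{[T]},\qquad \Theta=\min_{T\ge h}T(1+Q_T).
\]
From now on $T$ denotes the smallest minimizer at the current state. We have $Q_{2\beta T}\le Q_T/(4\beta)$ and $Q_{T/2}\le4^n\beta Q_T$. Comparing $T$ with $2\beta T$, and with $T/2$ when this is allowed, gives
\begin{equation}\label{eq:Q}
Q_T\le4\beta,\qquad\text{and}\qquad Q_T\ge(4^n\beta)^{-1}\ \text{ if }T\ge2h .
\end{equation}
The local feedback is
\begin{equation}\label{eq:vloc}
v_{\rm loc}=\big(\kappa K\xi^{[T]}-\xi_{n+1}\big)/b(x).
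\end{equation}
By \eqref{eq:Q}, $|v_{\rm loc}|\le C(\kappa+r)$ on $\cB_r$ for small $r$, with $C$ independent of $\kappa$ and $r$. Also $|\varphi(Z_1/\Omega)-u^*|\le kr$ there. Fix $\kappa$ and $r$ so small that \eqref{eq:zero} holds and
\[
\Phi_{\rm loc}:=\frac{u^*+v_{\rm loc}}{\varphi(Z_1/\Omega)}\in[1-\delta,1+\delta]\qquad\text{on }\cB_r .
\]
Constants may now depend on $\kappa$ and $r$. Testing the scale $\max\{h,|\xi|^{1/n}\}$ in the minimum, and using \eqref{eq:Q}, we obtain on $\cB_r$
\begin{equation}\label{eq:size}
T\le\Theta\le C(h+|\xi|^{1/n})\le C,\qquad |\xi_1|\le CT^n,\qquad |\xi|\le CT .
\end{equation}

\paragraph{Step 4: the drift under the local feedback.}
Fix a state in $\cB_r$, take $v=v_{\rm loc}$, and freeze $T$ at its value in this state. The function $g_T=T^{2n+1}(1+Q_T)^{2n+1}$ is at least $\Theta^{2n+1}$ everywhere, with equality at the state. Hence $\cL\Theta^{2n+1}\le\cL g_T$ there. By \eqref{eq:chain} and \eqref{eq:vloc}, $\dot\xi^{[T]}=J_K\xi^{[T]}/T$, so $\dot g_T\le-cT^{2n}Q_T$.

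The first and second derivatives of $\xi^{[T]}$ in $p$ are at most $CT^{-n}$. A jump changes $\xi^{[T]}$ by at most $C/(\Omega h^n)=Ch^{n-1}$, so $\xi^{[T]}$ stays bounded along it. It follows that $|\nabla g_T|+L_{g_T}\le CT$. The error in \eqref{eq:taylor} is thus at most $CT/\Omega=CTh^{2n-1}$. By \eqref{eq:Q}, $T^{2n}Q_T\ge cT^{2n}-Ch^{2n}$. Young's inequality now gives
\begin{equation}\label{eq:d1}
\cL\Theta^{2n+1}\le-cT^{2n}+Ch^{2n}.
\end{equation}

For the other variables, note that $\Omega^{-3/2}\le h^{2n}$ because $n\ge2$. By \eqref{eq:taylor}, \eqref{eq:chain}, \eqref{eq:zero}, \eqref{eq:size} and Young's inequality,
\begin{align*}
\cL z^4&\le-4\theta z^6+4\theta|z|^3|\xi_1|+C(z^2+\Omega^{-2})/\Omega\ \le\ -2\theta z^6+C(T^{2n}+h^{2n}),\\
\cL S^{n+1}&\le-c|\chi|^{2n+2}+C|\chi|^{2n}(|\xi|^2+z^2)+C(|\chi|+\Omega^{-1})^{2n}/\Omega\ \le\ C(T^{2n}+z^6+h^{2n}).
\end{align*}
The jump rates of $N$ give
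\[
\cL\nu^4\le\Omega^{-4}\big(C\Omega(N+1)^3-\eta N^5\big)\le C\Omega^{-3/2}\le Ch^{2n}.
\]
Let $V_{\rm loc}=\Theta^{2n+1}+\epsilon_1z^4+\epsilon_2S^{n+1}+\nu^4$. Choose $\epsilon_1>0$ small, and then $\epsilon_2>0$ much smaller. Adding these estimates to \eqref{eq:d1} gives $\cL V_{\rm loc}\le-c(T^{2n}+z^6)+Ch^{2n}$. Since $\tx_\ell-\lambda z=\xi_1+z^3$, we conclude that
\begin{equation}\label{eq:near}
\cL V_{\rm loc}\le-c(\tx_\ell-\lambda z)^2+Ch^{2n}\qquad\text{on }\cB_r .
\end{equation}

\paragraph{Step 5: joining the two laws.}
By \eqref{eq:zero} and \eqref{eq:size}, $V_{\rm loc}\ge c$ on $\cB_r\setminus\cB_{r/2}$, while $H\le C$ on $\cB_r$. Choose $M$, independent of $\Omega$ and $\lambda$, such that $MV_{\rm loc}>H^3$ on $\cB_r\setminus\cB_{r/2}$. Let
\[
\cF=\{s\in\cB_r:\ MV_{\rm loc}(s)<H(s)^3\}\subset\cB_{r/2}.
\]
By \eqref{eq:size}, $V_{\rm loc}\to0$ as $(p,\nu,h)\to0$, uniformly in $\lambda$. As $H\ge1$, there is a fixed $r_1>0$ with $\cB_{r_1}\subset\cF$ for all large $\Omega$. Define
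\[
(\Phi,V)=(\Phi_{\rm loc},\,MV_{\rm loc})\ \text{ on }\cF,\qquad (\Phi,V)=(1,\,H^3)\ \text{ outside }\cF .
\]
Then $V$ has finite sublevel sets, $V\le H^3$ everywhere, and $V\le MV_{\rm loc}$ on $\cB_r$. For large $\Omega$, every jump from $\cF$ lands in $\cB_r$. Hence $\cL V\le M\cL V_{\rm loc}$ on $\cF$, where the local feedback is used, and $\cL V\le\cL H^3$ outside $\cF$, where the baseline is used. By \eqref{eq:far} and \eqref{eq:near},
\[
\cL V\le-c(\tx_\ell-\lambda z)^2-c(1+|p|^2+\nu^2)\mathbf 1_{\cF^c}+Ch^{2n}\mathbf 1_{\cF}.
\]
The Foster--Lyapunov criterion gives ergodicity and $\E_\pi[|p|^2+\nu^2]\le C$. So the chain is an antithetic loop with $\E_\pi|X|+\E_\pi U\le C\Omega$. The criterion also gives
\[
\Var_\pi(X_\ell-\lambda Z)\le\Omega^2\,\E_\pi(\tx_\ell-\lambda z)^2\le C\Omega^2h^{2n}=C\Omega^\alpha .
\]
This proves (i).

\paragraph{Step 6: other networks.}
Since $\Phi>0$, the baseline and \eqref{eq:law} give chains with the same possible transitions, whatever the network. They therefore have the same closed classes. Fix one, and let $\cF'$ be a nonempty finite subset of it containing all its states in $\cF$. Put $g=1+X_\ell^2+Z^2$. Each state has finitely many successors. By decomposition into excursions from $\cF'$, either chain is ergodic with $\E_\pi g<\infty$ exactly when, from every state, it reaches $\cF'$ almost surely and the integral of $g$ up to that time has finite mean. This condition involves only the rates outside $\cF'$, where the two chains agree. This proves (ii). \qed

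\subsection*{Proof of Theorem \ref{th:frontier}}

The lower bounds are Theorems \ref{th:speed} and \ref{th:floor}. For the upper bound, apply Theorem \ref{th:control} with $\Lambda=1+2/(\theta\tau_0)$. Let $C$ be the resulting constant, take $B\ge C$, and put $\varepsilon^2=C\Omega^\alpha$. Define
\[
\sigma_0=\sqrt{m/(\theta\tau)},\qquad \sigma_1=\sigma_0+\varepsilon,\qquad \lambda=\sigma_1^2/m .
\]
Then $\lambda\le\Lambda$ for large $\Omega$. In the corresponding loop, let $\bar Z=Z-\E_\pi Z$ and $R=\cE_0-\lambda\bar Z$, so that $\|R\|\le\varepsilon$. By \eqref{eq:inv}, $\Cov_\pi(R,X_\ell)=\sigma^2-\sigma_1^2$. Thus $|\sigma^2-\sigma_1^2|\le\varepsilon\sigma$, which gives $|\sigma-\sigma_1|\le\varepsilon$, that is,
\[
\sigma_0\le\sigma\le\sigma_0+2\varepsilon .
\]
Also $\lambda\sigma_Z\le\sigma+\varepsilon$. For finite $\tau$, therefore,
\[
\tau_{\rm set}=\frac{\sigma_Z}{\theta\sigma}\le\frac{1+\varepsilon/\sigma_0}{\theta\lambda}=\frac m{\theta\sigma_0\sigma_1}\le\tau .
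\]
This proves \eqref{eq:frontier}.

Finally, $\frac d{dt}P_t\bar Z=-\theta\lambda P_t\bar Z-\theta P_tR$ and $\|P_tR\|\le\varepsilon$. Variation of constants gives $\lambda\|P_t\bar Z-e^{-\theta\lambda t}\bar Z\|\le\varepsilon(1-e^{-\theta\lambda t})$. Since $\cE_t=\lambda P_t\bar Z+P_tR$, we obtain
\[
\|\cE_t-e^{-\theta\lambda t}\cE_0\|\le2\varepsilon\qquad(t\ge0).
\]
If $\tau=o(m^{1/(2n-1)})$, then $\varepsilon=o(\sigma_0)$ and $\theta\lambda\tau\to1$, and the remaining claims follow. \qed

\subsection*{Proof of Proposition \ref{pr:zero}}

Let $w^T=e_\ell^T(s_0I-A)^{-1}$, so that $w^Te_1=0$ and $w^TA=s_0w^T-e_\ell^T$. The process $Y=w^T(X-\Omega x^*)$ satisfies
\[
dY=\big(s_0Y-(X_\ell-m)\big)\,dt+dM ,
\]
where $M$ is a martingale. Since $\E X=\Omega x^*$, we have $\E|M(t)|^2=\Omega c_0t$ with $c_0=\sum_j|w^T\zeta_j|^2a_j(x^*)$. If $c_0=0$, then $w^TA=0$, which is impossible because $A$ is invertible and $w\ne0$. By stationarity, $e^{-s_0t}Y(t)\to0$ in $L^1$, so
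\[
\int_0^\infty e^{-s_0t}(X_\ell(t)-m)\,dt=Y(0)+\int_0^\infty e^{-s_0t}\,dM(t).
\]
Both integrals are in $L^2$, hence so is $Y(0)$, and the two terms on the right are orthogonal. Taking norms gives $\sigma^2/(\operatorname{Re}s_0)^2\ge\Omega c_0/(2\operatorname{Re}s_0)$, which is the lower bound.

For $U=kZ_1$ with $k$ small, \eqref{eq:base} gives $\cL H^3\le-H^2\Gamma/2+(C/\Omega)\mathbf 1_{\cB_1}$ for large $\Omega$. By the Foster--Lyapunov criterion this is an antithetic loop with $\E_\pi|\tx|^2\le C/\Omega$. \qed

\subsection*{Proof of Proposition \ref{pr:gene}}

Assume $\sigma<m$. We have $\sigma>0$, because the protein decays. Let $g(t)=\int_0^te^{-\gamma_p(t-s)-\gamma_rs}ds$. Then
\[
t-\tfrac12(\gamma_r+\gamma_p)t^2\le g(t)\le t,\qquad e^{-\gamma_pt}+\gamma_pg(t)=1-\gamma_r\gamma_p\int_0^tg\ \ge\ 1-\tfrac12\gamma_r\gamma_pt^2 .
\]
Variables without a time argument are taken at time $0$. Since $U\ge0$, the conditional mean of $X_2(t)$ given the past up to time $0$ is at least $e^{-\gamma_pt}X_2+k_pg(t)X_1$.

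Put $\vartheta(j)=(m+\sigma-j)^+$. In stationarity the fluxes between the protein levels $j$ and $j+1$ balance, so
\[
k_p\E[X_1\vartheta(X_2)]=\gamma_p\E[X_2\vartheta(X_2-1)]\ge\gamma_p\E[X_2\vartheta(X_2)]+\gamma_p\E[X_2;\,X_2\le m+\sigma].
\]
Multiplying the bound on the conditional mean by $\vartheta(X_2)$ and taking expectations gives
\begin{equation}\label{eq:gene}
\E\big[\vartheta(X_2)(X_2(t)-X_2)\big]\ge\gamma_pg(t)\,\E[X_2;\,X_2\le m+\sigma]-\tfrac12\gamma_r\gamma_pt^2\,\E[X_2\vartheta(X_2)].
\end{equation}
The left side is a difference of two covariances. It is at most $2\sigma^2$, because $\vartheta$ is $1$-Lipschitz. Cantelli's inequality and $\E(X_2-m)^-\le\sigma/2$ give $\E[X_2;X_2\le m+\sigma]\ge(m-\sigma)/2$. Since $\vartheta$ is nonincreasing and $(y-\sigma)^+\le y^2/(4\sigma)$,
\[
\E[X_2\vartheta(X_2)]\le m\,\E\vartheta(X_2)=m\big(\sigma+\E(X_2-m-\sigma)^+\big)\le\tfrac54m\sigma .
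\]
Inserting these bounds in \eqref{eq:gene} gives, for all $t\ge0$,
\[
2\sigma^2\ge\tfrac12\gamma_p(m-\sigma)\,t-\tfrac18\gamma_pm\big(5\gamma_r\sigma+2(\gamma_r+\gamma_p)\big)t^2 .
\]
Maximizing over $t$ proves the claim. \qed

\end{document}
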